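# ON EXACT SIMULATION OF TREE HEIGHTS AND KOLMOGOROV-SMIRNOV STATISTICS IN CONSTANT EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theta and Kolmogorov-Smirnov distributions are limits of laws indexed by a size $n$. We show that, in the real-number model, the finite laws can be simulated exactly in expected time bounded uniformly in $n$. This is done for the Kolmogorov-Smirnov statistic of $n$ observations, and for the height of a critical Galton-Watson tree conditioned to have $n$ nodes. For trees we assume that the offspring law is attracted to a stable law of index in $(1,2]$, that its norming constants are known up to a bounded factor, and that its generating function can be evaluated. The first two conditions hold whenever the variance is finite. For aperiodic critical laws with an exponential moment and computable probabilities, we also generate height and width jointly in polylogarithmic expected time.

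**Keywords and phrases.** Random variate generation. Galton-Watson tree. Kolmogorov-Smirnov statistic. Theta distribution. Series method. Expected time analysis.

**Mathematics Subject Classifications:** Primary 65C10. Secondary 60J80, 62G30, 68Q25.

## Three finite laws behind the Jacobi theta distributions

This note is about three random variables. The first is the Kolmogorov-Smirnov statistic $D_n$, the largest distance between the empirical and true distribution functions of $n$ independent uniforms.

For the other two, let $\xi$ be an offspring variable with probabilities $p_k$, generating function $f$, mean one and $p_0>0$. Its span is $\ell=\gcd\{k:p_k>0\}$. Let $\mathcal T$ be the Galton-Watson tree, with generation sizes $Z_0=1,Z_1,\ldots$, height $H=\max\{t:Z_t>0\}$ and width $W=\max_tZ_t$. We write $H_n$ and $W_n$ for the height and width given $|\mathcal T|=n$, whenever this event has positive probability. Uniform binary, plane, Motzkin and Cayley trees are special cases.

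It is classical that $\sqrt nD_n$ tends in law to the Kolmogorov-Smirnov variable $K$. If $\xi$ has finite variance $\sigma^2$, then $\sigma H_n/\sqrt{2n}$ and $\sqrt2W_n/(\sigma\sqrt n)$ both tend in law to the theta variable $T$ (see Flajolet and Odlyzko, 1982, and Addario-Berry, Devroye and Janson, 2013). Devroye (2009) surveys exact generators for $K$ and $T$, adds one for a Brownian passage time, and offers the method as a template for similar laws.

An application, however, comes with a finite $n$. One can then generate the whole sample or tree in linear expected time (for trees, see Devroye, 2012, and Bodini and Durand, 2026). Sums of $n$ independent terms can be generated in constant expected time under suitable conditions (Devroye, 1988). Uniform plane trees are also tractable, since their height is the maximum of a lattice path (de Bruijn, Knuth and Rice, 1972), and such paths can be sampled locally (Biswas, Rubinfeld and Yodpinyanee, 2020).

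For other trees there are local limit theorems (Flajolet, Gao, Odlyzko and Richmond, 1993). For $D_n$ there are asymptotic expansions, and exact formulas whose cost grows with $n$ (see Simard and L'Ecuyer, 2011). We know of no exact generator of bounded or polylogarithmic cost for $D_n$, for $W_n$, or for $H_n$ with a general offspring law.

**THE MODEL.** Arithmetic, comparisons, elementary functions, uniform variates, and evaluations of $f$ in the closed unit disc take unit time. Integer parts are taken only of numbers that are polynomial in $n$ and the elapsed time, so no work is hidden in the digits of huge numbers. A generator may contain finitely many constants that depend on the offspring law but not on $n$.

Put
$$\psi(u)=f(1-u)-1+u,\qquad 0\le u\le1 .$$
The variable $\xi$ is attracted to a stable law of index $\alpha\in(1,2]$ if and only if $\psi$ is regularly varying at zero with index $\alpha$.

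**THEOREM 1.** *Let $\psi$ be regularly varying at zero with index $\alpha\in(1,2]$. Suppose we are given numbers $a_n\in(0,n]$ with $n\psi(a_n/n)$ bounded away from zero and infinity. Then $H_n$ can be generated exactly, and every moment of the running time is bounded uniformly in $n$.*

If the variance is finite, take $a_n=\sqrt n$. If $\mathbf P\{\xi>x\}\sim cx^{-\alpha}$ with $1<\alpha<2$, take $a_n=n^{1-1/\alpha}$.

**THEOREM 2.** *The statistic $D_n$ can be generated exactly, and every moment of the running time is bounded uniformly in $n$.*

**THEOREM 3.** *Let $\xi$ be critical with span one and $\mathbf Ee^{\lambda\xi}<\infty$ for some $\lambda>0$. Suppose that $p_k$ can be computed in time polynomial in $k$. Then $(H_n,W_n)$ can be generated exactly in expected time $(\log n)^{O(1)}$.*

The generators make no use of the limit laws, so we need no rate of convergence to them. Below, $c$ and $C$ are positive constants that depend only on the offspring law and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$. Tolerances $\varepsilon$ lie in $(0,1/2]$.

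## Rejection from a generating function

We use the series method (Devroye, 1981) in the following form.

**LEMMA 1.** *Let $a\ge c$, and let $G\ge0$ be a function on $(0,\infty)$ with*
$$G(x)\le g(x)\stackrel{\rm def}{=}C\min(1,a^2/x^2),\qquad \int G\ge ca .$$
*Suppose that $G(x)$ can be computed within $\varepsilon$ in time polynomial in $\log(1/\varepsilon)+|\log(x/a)|$. Then the algorithm below returns a variate with density proportional to $G$. All moments of its running time are bounded uniformly in $a$.*

```
Repeat  Generate U, U', U'' uniform on [0,1]
        Set X ← aU/U', Y ← U'' g(X), k ← 0
        Repeat  k ← k+1
                S ← G(X), computed within g(X)/2^k
        until |Y − S| > g(X)/2^k
until Y < S
Return X
```

**PROOF.** The density of $X$ is proportional to $g$, and the inner loop decides correctly whether $Y<G(X)$. The number of trials is thus geometric with bounded mean. Given $X$, more than $k$ inner rounds are needed with probability at most $4\cdot2^{-k}$. Round $k$ takes time polynomial in $k+|\log(X/a)|$, and $|\log(X/a)|$ is standard exponential. So the cost of one trial has bounded moments, and by Minkowski's inequality so does the total. □

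Our densities are coefficients of power series. Let $A(z)=\sum_mA_mz^m$ have nonnegative coefficients that vanish unless $m\equiv1\pmod\ell$. Fix $\gamma\in(0,1]$. We say that $A$ *has scale* $M\ge1$ if the following hold.

(A) $A(1+c/M)\le C$.

(B) $|A(e^{i\theta})|\le C\exp(-c(M|\theta|)^\gamma)$ for $|\theta|\le\pi/\ell$.

(C) If $L\ge2$ and $1/L\le M|\theta|\le L$, then $A(e^{i\theta})$ can be computed within $\varepsilon$ in time polynomial in $L+\log(1/\varepsilon)$.

**LEMMA 2.** *Let $A$ have known scale $M$, and let $\nu\in\{1,2\}$. Then $(n/M)^\nu MA_n$ is at most $C\min(1,n/M)$. It can be computed within $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$, uniformly in $n$ and $M$.*

**PROOF.** Assume $n\equiv1\pmod\ell$. Fourier inversion and (B) give $|A_{m+\ell}-A_m|\le C_1/M^2$. Hence at least $M^2A_n/(2C_1)$ of the numbers $A_n,A_{n+\ell},\ldots$ are $\ge A_n/2$. By (A), their sum is at most $Ce^{-cn/M}$. Taking square roots, we get $MA_n\le Ce^{-cn/M}$, which proves the first claim.

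For the second, we use the trapezoidal rule (compare Abate and Whitt, 1992). Take an even $N\asymp M\log(1/\varepsilon)$, with a large implied constant. If $n\ge N$, zero is an adequate answer. Otherwise, with $\theta_j=(2j+1)\pi/(\ell N)$,
$$\frac MN\sum_{-N/2\le j<N/2}A(e^{i\theta_j})e^{-in\theta_j}=M\sum_{s\ge0}(-1)^sA_{n+s\ell N}=MA_n+O(e^{-cN/M}).$$
By (B), the terms with $M|\theta_j|>L$ contribute at most $C\int_{L-1}^\infty e^{-cu^\gamma}du$. Take $L=C\log^{1/\gamma}(1/\varepsilon)$ with $C$ large. Both errors are then below $\varepsilon(M/N)^2/3$, and every node has $M|\theta_j|\ge1/L$. Only $O(LN/M)$ terms remain, and (C) applies to each. □

## Skipping iterations of an analytic map

The generating function of trees of height $h$ is an $h$-fold iterate, and we cannot afford $h$ steps. Instead, we compute a few iterates and extrapolate. Braverman (2006) accelerated long parabolic iterations in order to draw Julia sets. The bound on differences below follows the argument of Gelfreich and Vieiro (2024). Superscripts on maps denote iterates.

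**LEMMA 3.** *Let $F$ be analytic in the disc $|x-y|<s$, with $|F(x)-x|\le\eta$ there. Put $\Delta_j=\sum_{k=0}^j(-1)^{j-k}\binom jkF^k(y)$. For integers $1\le m\le s/(11\eta)$ and $r\ge1$,*
$$\Big|F^m(y)-\sum_{j\le\min(r,m)}\binom mj\Delta_j\Big|\le2^{-r}s .$$

**PROOF.** For complex $t$, let $F_t(x)=x+t(F(x)-x)$, and define $\Delta_j(t)$ from $F_t$. Let $1\le j\le m$. If $|t|<s/(j\eta)$, the first $j$ iterates of $y$ stay in the disc. So $\Delta_j(t)$ is analytic there and bounded by $2^js$.

The operator $\phi\mapsto\phi\circ F_t-\phi$ sends an analytic function of $(x,t)$ that is divisible by $t^k$ to one that is divisible by $t^{k+1}$. Applying it $j$ times to the identity shows that $\Delta_j(t)=O(t^j)$. Schwarz's lemma now gives $|\Delta_j|\le s(2j\eta/s)^j$. Since $\binom mj\le(em/j)^j$ and $2e/11<1/2$, we have $\binom mj|\Delta_j|\le2^{-j}s$. Finally, $F^m(y)=\sum_{j\le m}\binom mj\Delta_j$ by Newton's formula. □

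We call this approximation a *jump*. It takes $O(r^2)$ operations, whatever the value of $m$.

## A generator for $H_n$

Let $\kappa(u)=\psi(u)/u$. The function $\psi'(u)=1-f'(1-u)$ is increasing, concave and zero at the origin. The same is therefore true of $\kappa$. It follows that $\kappa(u)/u$ is nonincreasing and $\kappa\le\psi'\le2\kappa$.

If $|y|\le1$ and $|1-y|\le Ls$, where $0<s\le1$ and $L\ge2$, then
$$|1-f'(y)|\le4L\kappa(s),\qquad|f(y)-y|\le4L^2\psi(s).\tag{1}$$
Indeed, $f'$ is a probability generating function, and $|1-y^k|\le L\min(1,ks)\le2L(1-(1-s)^k)$. This gives the first bound. Integration from $1$ to $y$ gives the second.

Put $v_h=\mathbf P\{H\ge h\}$, so that $v_{h+1}=v_h-\psi(v_h)$. Slack (1968) showed that $h\kappa(v_h)\to1/(\alpha-1)$. With Potter's bounds for regularly varying functions (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6), this yields
$$\kappa(v_h)\asymp\frac1{h+1},\qquad v_j\le C\Big(\frac{h+1}{j+1}\Big)^Cv_h\quad(j\le h).\tag{2}$$

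For $x\ge1$, define $w(x)$ by $\psi(w(x))=p_0/x$, and put $a(x)=xw(x)=p_0/\kappa(w(x))$. Then $a(n)\asymp a_n$. For a fixed $\gamma\in(0,1-1/\alpha)$,
$$cs^\gamma\le a(sx)/a(x)\le\sqrt s\qquad(s,x\ge1).\tag{3}$$
The lower bound is Potter's. The upper bound holds because $\psi(u)/u^2$ is nonincreasing.

Let $S_n$ be a sum of $n$ independent copies of $\xi$. The formula of Dwass (1969) and Gnedenko's local limit theorem (Bingham, Goldie and Teugels, 1987, section 8.4) give
$$\mathbf P\{|\mathcal T|=n\}=\frac1n\mathbf P\{S_n=n-1\}\asymp\frac{w(n)}n .\tag{4}$$
This holds whenever the left side is positive, which includes all large $n\equiv1\pmod\ell$.

Given $h\ge1$, we need $M\ge1$ with $h/2\le a(M)\le2h$. Start from $u=a_n/n$ and halve or double $u$, capping it at one, until $\kappa(u)$ is within a factor two of $p_0/h$. Then set $M=p_0/\psi(u)$. By Potter's bounds, this takes $O(1+|\log(h/a_n)|)$ steps. By (2),
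$$v_h\asymp w(M)\asymp h/M,\qquad\psi(v_h)\asymp1/M.\tag{5}$$

Let $F(x)=zf(x)$ and $Y_k=Z_0+\cdots+Z_{k-1}$. The branching property gives
$$F^k(x)=\mathbf E\{x^{Z_k}z^{Y_k}\}.\tag{6}$$
Thus $y_k=F^k(0)$ equals $\mathbf E\{z^{|\mathcal T|};H<k\}$, and
$$e_h(z)\stackrel{\rm def}{=}\mathbf E\{z^{|\mathcal T|};H=h\}=F(y_h)-y_h .$$

**LEMMA 4.** *The series $Me_h$ has scale $M$, with constants independent of $h$.*

**PROOF OF (A).** Let $z=1+\delta$, where $\delta=\psi(v_{2h})\asymp1/M$. Put $u_k=1-y_k$, so that $u_k\le v_k$. As long as $u_k\ge0$,
$$u_{k+1}\ge u_k-\psi(u_k)-\delta .$$
The map $u\mapsto u-\psi(u)$ is increasing. So if $k<h$ and $u_k\ge v_{2k}$, then $u_{k+1}\ge v_{2k+1}-\delta\ge v_{2k+2}$. By induction $u_h\ge0$, and hence
$$e_h(z)=u_h-u_{h+1}\le\psi(v_h)+\delta\le C/M .$$

**PROOF OF (B).** Let $z=e^{i\theta}$, $t=\pi/|\theta|$ and $y=\mathbf Ez^{|\mathcal T|}$. Comparing $\mathcal T$ with an independent copy, which has one node with probability $p_0$, we obtain
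$$1-|y|^2\ge p_0\,\mathbf E\{1-\cos(\theta(|\mathcal T|-1))\}\ge cw(t).$$
For large $t$, the last step follows by summing (4) over $t/2\le n-1\le t$. For bounded $t$, it follows by continuity, because $|\mathcal T|-1$ has span $\ell$.

Since $|e_h(z)|\le\psi(v_h)\le C/M$, we may assume that $M/t$ exceeds a large constant. For $k\ge\lfloor h/2\rfloor$, relations (2), (3) and (5) give
$$|y_k-y|\le v_k\le Cw(M)\le C\sqrt{t/M}\,w(t).$$
Therefore $|y_k|\le1-cw(t)$, and
$$|e_{k+1}|=|f(y_{k+1})-f(y_k)|\le f'(1-cw(t))\,|e_k|\le(1-c/a(t))\,|e_k| .$$
We start from $|e_{\lfloor h/2\rfloor}|\le C/M$ and apply this at least $h/2$ times. The claim follows, since $h/a(t)\ge c(M/t)^\gamma$ by (3).

**PROOF OF (C).** Here $|z|=1$ and $|1-z|\le L/M$. Jumps alone would take order $\log h$ steps, so we first move the starting point of the orbit.

Let $\delta=c\varepsilon/L$ with $c$ small, and let $j=\lfloor\delta h\rfloor$. By (2) and (5), we can choose $R=C\delta^{-C}$ so that
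$$s_0\stackrel{\rm def}{=}\min(1,Rh/M)\ge v_j .$$
Put $x_k=F^k(1-s_0)$ and $s_k=1-f^k(1-s_0)$. Then $v_{k+j}\le s_k\le v_k$. By (6),
$$|x_h-y_h|\le f^h(1-s_0)-f^h(0)\le v_h-v_{h+j}\le j\psi(v_h)\le C\delta v_h .$$
It is thus enough to approximate $x_h$.

Let $k\le h$. Then $s_k\ge v_{2h}\ge ch/M$. Since $\mathbf EY_k=k$, formula (6) also gives
$$|x_k|\le1-s_k,\qquad|1-x_k|\le s_k+k|1-z|\le CLs_k .$$
Suppose that we hold a number $\tilde x$ within $s_k/2$ of $x_k$. The disc of radius $s_k/2$ about $\tilde x$ lies in the unit disc. On it, by (1),
$$|F(x)-x|\le L/M+CL^2\psi(s_k)\le CL^2s_k\kappa(s_k).$$
Moreover, $\kappa(s_0)\le CR\kappa(v_h)\le CR/h$ and $\kappa(v_k)\le C/(k+1)$, so that $\kappa(s_k)\le C/(k+h/R)$.

We can therefore advance from $k$ to $\min(h,k+m)$, where
$$m=\max\big(1,\lfloor c(k+h/R)/L^2\rfloor\big).$$
If $m=1$ we apply $F$, and otherwise we use Lemma 3. Every move but the last multiplies $k+h/R$ by at least $1+c/L^2$. Hence we reach $h$ after $O(L^2\log R)$ moves, a number that does not depend on $h$.

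Each jump adds an error of at most $2^{-r}s_0\le C2^{-r}Rv_h$. Earlier errors do not grow, because $F$ is 1-Lipschitz on the unit disc. A suitable $r=O(\log(LR/\delta))$ keeps the total error below $\delta v_h$. This is less than $s_k/2$ for all $k\le h$, which justifies the supposition above by induction.

We end with $\tilde x$ within $C\delta v_h$ of $y_h$. Both points lie in the unit disc, within $CLv_h$ of $1$. By (1), $|F'-1|\le CL/h$ on the segment joining them. Consequently
$$M\,|F(\tilde x)-\tilde x-e_h(z)|\le CL\delta Mv_h/h\le\varepsilon .\qquad\square$$

**PROOF OF THEOREM 1.** Let $n\ge2$. For $x>0$, put $h=\lceil x\rceil$ and
$$G(x)=n^2\,\mathbf P\{|\mathcal T|=n,H=h\}.$$
This vanishes for $x>n$. In general it equals $(n/M)^2MA_n$, where $A=Me_h$. Lemmas 2 and 4 show that it can be computed as Lemma 1 requires, and that $G(x)\le C\min(1,n/M)$.

If $M\ge n$, then $n/M\le Ca_n^2/h^2$ by (3). If $M<n$, then $h\le Ca_n$. In both cases $G(x)\le C\min(1,a_n^2/x^2)$. By (4), $\int G\ge ca_n$. Apply Lemma 1 with $a=a_n$, and return $\lceil X\rceil$. □

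## A generator for $D_n$

The generating function we need is classical (Durbin, 1968). We derive it because the derivation also gives a useful inequality. Define
$$V(x)=V(x,z)=\sum_{0\le j\le x}\frac{(-z)^j(x-j)^je^{x-j}}{j!},$$
with $V=0$ on the negative axis. Then $V(0)=1$ and
$$V'(x)=V(x)-zV(x-1).\tag{7}$$

Let $N_t$ be a unit Poisson process, and let $|z|\le1$ and $0\le y\le x$. Stop the process $y+t-N_t$ when it reaches $x$ or becomes negative, at time $\tau$. By (7), $z^{N_t}V(y+t-N_t)$ is a bounded martingale up to $\tau$. Therefore
$$V(y)=V(x)\,\mathbf E\{z^{N_\tau};\ x\text{ is reached}\}.$$
Taking $y=0$ shows that
$$|V(x,z)|\ge V(x,1)\ge1\qquad(|z|\le1).\tag{8}$$

Now split a passage from $x$ to $2x$ at its last visit to $x$. Such a visit occurs at an integer time $n$ with $N_n=n$, an event of probability $\pi_n=n^ne^{-n}/n!$. Given this event, $\sup_{t\le n}|t-N_t|$ is distributed as $nD_n$. The piece after the last visit contributes $1/V(x)$, and the whole passage contributes $V(x)/V(2x)$. Hence, for $|z|<1$,
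$$1+\sum_{n\ge1}\pi_n\mathbf P\{nD_n\le x\}z^n=\frac{V(x)^2}{V(2x)} .$$

The coefficients are continuous and piecewise polynomial in $x$. Let $f_n$ be the density of $nD_n$, which vanishes below $1/2$. When $2x$ is not an integer, differentiation gives
$$A(z)\stackrel{\rm def}{=}\sum_{n\ge1}\pi_nf_n(x)z^n=\frac{2V(x)V'(x)}{V(2x)}-\frac{2V(x)^2V'(2x)}{V(2x)^2}.\tag{9}$$

**LEMMA 5.** *For such $x>1/2$, the series $A$ has scale $M=4x^2$, with $\ell=1$, $\gamma=1/2$ and absolute constants.*

**PROOF.** The Laplace transform of $V$ is $1/\chi(\beta)$, where $\chi(\beta)=\beta-1+ze^{-\beta}$. At a zero of $\chi$ we have $\chi'(\beta)=\beta$. For bounded $z$, the zeros with $\operatorname{Re}\beta\ge-1$ lie in a bounded set.

When $z=1$, we have $\chi(\beta)=\beta(1-\int_0^1e^{-\beta t}dt)$. The only zero with $\operatorname{Re}\beta\ge0$ is then the double zero at the origin. So there is $c_0>0$ such that, for $z\ne1$ near $1$, the half-plane $\operatorname{Re}\beta\ge-c_0$ contains exactly two zeros.

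To locate them, write $\chi=0$ as $2(1-e^\beta(1-\beta))=s^2$, with $s=\sqrt{2(1-z)}$. The left side is $(\beta r(\beta))^2$, where $r$ is analytic and $r(0)=1$. Thus the zeros $\beta_\pm=\pm s+O(s^2)$ are the fixed points of the contractions $\beta\mapsto\pm s/r(\beta)$.

Move the line of Laplace inversion to $\operatorname{Re}\beta=-c_0$. There $1/\chi=1/(\beta-1)+O(|\beta|^{-2})$, and the first term contributes nothing. Using (7) for the derivative, we get, for $x\ge2$,
$$V(x)=\sum_\pm\frac{e^{\beta_\pm x}}{\beta_\pm}+O(e^{-c_0x}),\qquad V'(x)=\sum_\pm e^{\beta_\pm x}+O(e^{-c_0x}).\tag{10}$$

*Condition (A).* Let $x$ be large and $|z-1|\le c/M$. Then (10) gives $V(x)=2x+O(1+x^2|s|)$ and $V'(x)=O(1)$, and likewise at $2x$. These estimates extend to $z=1$ by continuity. So $|V(2x)|\asymp x$, and the right side of (9) is bounded. For bounded $x$, the same conclusion follows from (8) and continuity.

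Together with (8), this shows that the rational function (9) has no pole in $[0,1+c/M]$. Its coefficients are nonnegative, so Pringsheim's theorem gives (A).

*Condition (B).* Let $z=e^{i\theta}$. Since $|A(z)|\le A(1)\le C$, we may assume that $x\sqrt{|\theta|}$ is large. For small $|\theta|$, we have $\operatorname{Re}\beta_-<0$, and (10) gives
$$\beta_+V(x)=e^{\beta_+x}+O(1),\qquad V'(x)=e^{\beta_+x}+O(1),\qquad\operatorname{Re}\beta_+\ge c\sqrt{|\theta|}.$$

These relations also hold for $|\theta|$ bounded away from zero. Indeed, for $|z|=1$ and $z\ne1$, there is no zero of $\chi$ on the imaginary axis. By continuity, exactly one zero $\beta_+$ lies to its right. We move the line of inversion to that axis and use compactness.

Both fractions in (9) therefore equal $2+O(e^{-x\operatorname{Re}\beta_+})$, which proves (B).

*Condition (C).* If $x\le C(L+\log(1/\varepsilon))$, evaluate (9) from the finite sums. Otherwise (10) applies, and $c/\sqrt L\le x|\beta_\pm|\le C\sqrt L$.

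The numbers $V(x)/x$, $V(2x)/x$, $V'(x)$ and $V'(2x)$ have modulus at most $e^{CL}$. Also $|V(2x)|/x\ge c$, by (8) and the estimate at $z=1$. It thus suffices to know these four numbers within $\varepsilon e^{-CL}$. The remainders in (10) are smaller than this. For the main terms we need $\beta_\pm$ with relative error $\varepsilon e^{-C'L}$, which takes $O(L+\log(1/\varepsilon))$ steps of the contractions. □

**PROOF OF THEOREM 2.** Put $G(x)=n\pi_nf_n(x)$, which equals $(n/M)MA_n$ for almost all $x>1/2$. By Lemmas 2 and 5, it is at most $C\min(1,n/x^2)$ and can be computed as required. Its integral is $n\pi_n\asymp\sqrt n$. Apply Lemma 1 with $a=\sqrt n$, and return $X/n$. □

## A generator for height and width together

For the width we have no comparable generating function. We sample the Markov chain $(Z_t,Y_t)$ at a few times, and bisect only where the maximum may lie. Grill, Valko and Munos (2018) used such a bisection to approximate the maximum of a Brownian path.

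Assume the conditions of Theorem 3. Let $n$ be large, and put $\Lambda=\log n$. A quantity is *negligible* if it is uniformly $O(n^{-B})$ for every $B$. A pair of positive integers $(b,k)$ with $b\le n$ is *short* if $k=1$ or $k\le b/\Lambda^{10}$. Write
$$P_k(b;j,m)=\mathbf P\{Z_k=j,Y_k=m\mid Z_0=b\}.$$

**LEMMA 6.** *Let $(b,k)$ be short, let $\rho=\sqrt{bk}$, and let $Z_0=b'\in[b/2,2b]$.*

*(i) The probability that $\max_{t\le k}|Z_t-b'|>\Lambda^2\rho$ is negligible.*

*(ii) In time $\Lambda^{O(1)}$ one can compute a number $N$ and a list of triples $(\zeta,x,z)$, none depending on $b'$, such that*
$$P_k(b';j,m)-\frac1N\sum\zeta^{b'}x^{-j}z^{-m}$$
*is negligible whenever $|j-b'|\le\Lambda^3\rho$ and $|m-kb'|\le\Lambda^3k\rho$. For $k=1$ we take $m=b'$.*

**PROOF.** For small $|\lambda|$, the process $\exp(\lambda Z_t-C\lambda^2Y_t)$ is a supermartingale. At the first time $t\le k$ at which the deviation in (i) occurs, $Y_t\le3bk$. Taking $\lambda=\pm c/\rho$ bounds the probability by $Ce^{-c\Lambda^2}$.

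For (ii), let $k\ge2$, $x=e^{i\phi}$ and $z=e^{i\theta}$, with $|\phi|,|\theta|\le\pi$. We invert the transform $F^k(x)^{b'}$ on a regular grid with $N_1=\lceil4\Lambda^3\rho\rceil$ values of $\phi$ and $kN_1$ values of $\theta$. By (i), the aliasing error is negligible.

Write $F^t(x)=(1-d_t)e^{i\phi_t}$ with $|\phi_t|\le\pi$. We claim that
$$d_k\ge c\min\big(1/k,\ k(\phi^2+k^2\theta^2)\big).\tag{11}$$
Suppose that $d_k<c_1/k$, with $c_1$ small. We have $d_{t+1}\ge d_t-\psi(d_t)$ and $\psi(u)\le Cu^2$. By monotonicity, $d_k\ge\frac12\min(d_t,1/(2Ck))$. Hence $d_t\le2d_k$ for all $t\le k$.

Since the span is one, $|f(re^{i\phi})|\le f(r)-c\phi^2$ for $1/2\le r\le1$. Thus $d_{t+1}\ge d_t-Cd_t^2+c\phi_t^2$, and summing gives $\sum_{t<k}\phi_t^2\le Cd_k$.

Next, $f(y)=y(1+O(|1-y|^2))$ gives $\phi_{t+1}=\phi_t+\theta+O(d_t^2+\phi_t^2)$ modulo $2\pi$. The case $t=0$ shows that $\theta$ is small, so no multiples of $2\pi$ occur. Therefore $\phi_t=\phi+t\theta+O(d_k)$ for $t<k$, and
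$$ck(\phi^2+k^2\theta^2)\le\sum_{t<k}(\phi+t\theta)^2\le Cd_k .$$
This proves (11).

By (11), we may discard all nodes except the $O(\Lambda^{10})$ with $|\phi|\le\Lambda^2/\rho$ and $|\theta|\le\Lambda^2/(k\rho)$. At a retained node, take $s=30\Lambda^2/\rho$. The function $f$ is analytic near $1$, and $|F(y)-y|\le2|\theta|+Cs^2$ for $|y-x|<s$. Since $ks\le30/\Lambda^3$, Lemma 3 applies with $m=k$. One jump with $r=\lceil\Lambda^2\rceil$ gives $\zeta$ negligibly close to $F^k(x)$.

For $k=1$, invert in $\phi$ alone, with $z=1$ and $\zeta=f(x)$, and use $|f(e^{i\phi})|\le e^{-c\phi^2}$. □

Consider the following algorithm. Each draw is made by inversion of a fresh uniform, from the exact conditional law given $|\mathcal T|=n$ and the values already drawn. Pairs are ordered lexicographically.

```
1. Set t ← 0, (Z_0,Y_0) ← (1,0).  While Z_t > 0:
      k ← largest power of two not exceeding max(1, Z_t/Λ^11)
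      draw (Z,Y) at time t+k, record the segment [t,t+k], t ← t+k
2. For k running down the powers of two, from the longest length to 2:
      w ← largest Z revealed so far
      For each segment [t,t+k] of length k:
         if Z_t + Λ^2 sqrt(k Z_t) > w, or Z_t > 0 = Z_{t+k},
         then draw (Z,Y) at the midpoint and replace it by its halves
         else set it aside
3. Draw the maximum of Z on each segment that was set aside
4. Return the last time with Z > 0, and the largest value found
```

Given the revealed points, the segments are independent Markov bridges. The output therefore has the law of $(H_n,W_n)$. There are $O(n)$ draws. Every law involved can be tabulated exactly from $p_0,\ldots,p_n$ by multiplying transition matrices on $\{0,\ldots,n\}^2$, killing the chain above each level for step 3. This *slow method* runs the whole algorithm in time $n^{C_2}$, for some constant $C_2$. It also handles small $n$.

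**PROOF OF THEOREM 3.** Fix $B>C_2+6$. We show that, except with probability $O(n^{6-B})$, the same output can be found and certified in time $\Lambda^{O(1)}$. In the remaining cases we switch to the slow method, keeping the same uniforms.

*A good event.* Complete the values drawn to a whole conditioned path. By the formula of Dwass, a forest of $j$ trees has $r\ge1$ nodes with probability $q(j,r)=(j/r)\mathbf P\{S_r=r-j\}$. Put $q(j,0)=1_{j=0}$. Let $\mathcal G$ be the event that the following all hold.

(a) Whenever $(Z_t,k)$ is short, $|Z_{t+s}-Z_t|\le\Lambda^2\sqrt{kZ_t}$ for $s\le k$.

(b) For $t,k\le2n$, both $P_k(Z_t;Z_{t+k},Y_{t+k}-Y_t)$ and $q(Z_t,n-Y_t)$ are at least $n^{-B}$.

(c) For $1\le b\le n$, the times with $b\le Z_t<2b$ are covered by at most $\Lambda^2$ intervals of length $b$.

(d) For $1\le k\le W/\Lambda^{10}$, the times with $Z_t\ge W-2\Lambda^2\sqrt{kW}$ are covered by at most $\Lambda^2$ intervals of length $\tau=\lceil\Lambda^4k\rceil$.

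We bound the unconditional probability that $|\mathcal T|=n$ and one of these fails. For (a), it is negligible by Lemma 6. For (b), it is $O(n^{4-B})$, by a union bound over times and states.

For (c), cover greedily from the left. Each new interval starts at a stopping time, and the process dies within it with probability at least $(1-v_b)^{2b}\ge c$. So the failure probability is negligible.

For (d), fix a value $w\le n$ of $W$ and again cover greedily. A process started from $b\in[w-2\Lambda^2\sqrt{kw},w]$ is, after $\tau$ generations, a sum of $b$ independent terms. Each term has mean one, variance $\sigma^2\tau$ and third moment $O(\tau^2)$. By the Berry-Esseen theorem, whose error here is $O(\sqrt{\tau/b})=o(1)$, the sum exceeds $w$ with probability at least $c$. So this failure probability is negligible too.

Dividing by $\mathbf P\{|\mathcal T|=n\}\asymp n^{-3/2}$, we see that $\mathcal G$ fails with conditional probability $O(n^{6-B})$.

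*The number of draws on $\mathcal G$.* A step in part 1 that starts with $b\le Z_t<2b$ has length at least $b/(2\Lambda^{11})$. Summing (c) over powers of two $b$ gives $O(\Lambda^{14})$ steps.

By (a), every segment that arises has $(Z_t,k)$ short, and none of length two or more ends at zero. At the start of stage $k$ in part 2, the true maximum lies in a segment set aside or in one of length at most $k$. In either case, (a) gives $w\ge W-\Lambda^2\sqrt{kW}$. Every segment that is split thus starts at one of the times in (d). These starting times are at least $k$ apart, so there are $O(\Lambda^6)$ splits at each of the $O(\Lambda)$ stages. The total number of draws is $O(\Lambda^{14})$.

*The cost of a draw on $\mathcal G$.* Let $b=Z_t$ and $r=n-Y_t$. In part 1, the new value $j$ of $Z$ and the increment $m$ of $Y$ have weight
$$P_k(b;j,m)\,q(j,r-m).$$
For a segment of length $2k$ with final value $j'$ and increment $m'$, the midpoint has weight
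$$P_k(b;j,m)\,P_k(j;j',m'-m).$$
If $k=1$, this midpoint is simply $j=m'-b$.

By Lemma 6(i), the total weight outside the box $|j-b|\le\Lambda^2\rho$, $|m-kb|\le\Lambda^2k\rho$ is negligible. Inside the box, Lemma 6(ii) applies to every factor $P_k$. For the second factor of the midpoint weight, this uses (a).

For the factor $q$, note that (b) and Lemma 6(i) force $b\le\Lambda^2\sqrt r$. If $k\ge2$, it follows that $m\le r/2$ and $j\le\Lambda^3\sqrt r$ in the box. We apply Lemma 6(ii) to the pair $(r,1)$ with $b'=r-m$, and replace $1/(r-m)$ by $\lceil\Lambda^2\rceil$ terms of its geometric series in $m/r$. If $k=1$, then $r-m=r-b$ is fixed. If it is zero, then $j=0$. Otherwise we use the pair $(r-b,1)$ and drop the negligible values $j>\Lambda^3\sqrt{r-b}$.

Up to negligible error, each weight is now a sum of $\Lambda^{O(1)}$ multiples of terms $j^pm^{p'}\lambda^j\mu^m$, with $p,p'\le\Lambda^{O(1)}$. Such terms can be summed over a box in time $\Lambda^{O(1)}$, by repeated doubling of the range and the binomial theorem. By (b), the total weight is at least $n^{-B}$. So we can evaluate the distribution function within $n^{-B}$. Binary search then finds the exact result of the inversion, unless the uniform is within $2n^{-B}$ of one of the $O(n^2)$ values of that function.

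In part 3, Lemma 6(i) and (b) show that a segment set aside exceeds the known record with conditional probability at most $n^{-B}$. If its uniform is below $1-n^{-B}$, its maximum is irrelevant and need not be computed.

These approximations rest only on conditions that the algorithm can test: shortness, the range of the endpoints, the bound $b\le\Lambda^2\sqrt r$, and a computed total weight of at least $n^{-B}/2$. All of them hold on $\mathcal G$. We switch to the slow method if a test fails or a uniform is ambiguous, and the latter has probability $O(n^{3-B})$. The expected time is therefore $\Lambda^{O(1)}+O(n^{C_2+6-B})=\Lambda^{O(1)}$. □

## Further remarks

**REMARK: PRECISION.** The theorems concern exact real arithmetic. A jump of length $m$ can magnify rounding errors by as much as $(2m+1)^r$, so an implementation would need multiple precision. We have not optimized the constants or implemented the generators.

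**REMARK: OPEN CASES.** We do not know whether the width can be generated in constant expected time. Theorem 1 also leaves out the Cauchy case $\alpha=1$, where (2) and (3) fail.

## References

J. Abate and W. Whitt, "Numerical inversion of probability generating functions," *Operations Research Letters*, vol. 12, pp. 245–251, 1992.

L. Addario-Berry, L. Devroye, and S. Janson, "Sub-Gaussian tail bounds for the width and height of conditioned Galton-Watson trees," *Annals of Probability*, vol. 41, pp. 1072–1087, 2013.

N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

A. S. Biswas, R. Rubinfeld, and A. Yodpinyanee, "Local access to huge random objects through partial sampling," in: *Innovations in Theoretical Computer Science*, 2020.

O. Bodini and F. Durand, "Entropic sampling of exact-size context-free trees in linear time," arXiv:2612.02661, 2026.

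M. Braverman, "Parabolic Julia sets are polynomial time computable," *Nonlinearity*, vol. 19, pp. 1383–1401, 2006.

N. G. de Bruijn, D. E. Knuth, and S. O. Rice, "The average height of planted plane trees," in: *Graph Theory and Computing*, pp. 15–22, Academic Press, New York, 1972.

L. Devroye, "The series method in random variate generation and its application to the Kolmogorov-Smirnov distribution," *American Journal of Mathematical and Management Sciences*, vol. 1, pp. 359–379, 1981.

L. Devroye, "Generating sums in constant average time," in: *Proceedings of the 1988 Winter Simulation Conference*, pp. 425–431, 1988.

L. Devroye, "On exact simulation algorithms for some distributions related to Jacobi theta functions," *Statistics and Probability Letters*, vol. 79, pp. 2251–2259, 2009.

L. Devroye, "Simulating size-constrained Galton-Watson trees," *SIAM Journal on Computing*, vol. 41, pp. 1–11, 2012.

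J. Durbin, "The probability that the sample distribution function lies between two parallel straight lines," *Annals of Mathematical Statistics*, vol. 39, pp. 398–411, 1968.

M. Dwass, "The total progeny in a branching process and a related random walk," *Journal of Applied Probability*, vol. 6, pp. 682–686, 1969.

P. Flajolet, Z. Gao, A. Odlyzko, and B. Richmond, "The distribution of heights of binary trees and other simple trees," *Combinatorics, Probability and Computing*, vol. 2, pp. 145–156, 1993.

P. Flajolet and A. Odlyzko, "The average height of binary trees and other simple trees," *Journal of Computer and System Sciences*, vol. 25, pp. 171–213, 1982.

V. Gelfreich and A. Vieiro, "On exponentially accurate approximation of a near the identity map by an autonomous flow," arXiv preprint, 2024.

J.-B. Grill, M. Valko, and R. Munos, "Optimistic optimization of a Brownian," in: *Advances in Neural Information Processing Systems*, vol. 31, 2018.

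R. Simard and P. L'Ecuyer, "Computing the two-sided Kolmogorov-Smirnov distribution," *Journal of Statistical Software*, vol. 39, no. 11, 2011.

R. S. Slack, "A branching process with mean one and possibly infinite variance," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 9, pp. 139–145, 1968.
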